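# A short analysis, with a corrected threshold, of a full Nesterov-Todd step method for the Cartesian $P_*(\kappa)$-linear complementarity problem over symmetric cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the $\mathcal O((1+2\kappa)\sqrt r\log\frac{r\mu^0}{\epsilon})$ iteration bound for Kheirfam's full Nesterov-Todd step algorithm, with its original barrier update. One elementary inequality replaces the spectral comparison results of the original analysis. The original starting threshold $\tau=1/(1+\sqrt{3+4\kappa})$ is retained for $\kappa\le 13/4$, which includes every case in which the original argument is valid. For larger $\kappa$, the bound is proved for the threshold $3/(2+4\kappa)$, and for $\tau$ after $\mathcal O(\sqrt\kappa)$ preliminary damped steps. An example shows that the claimed invariance of the $\tau$-neighbourhood is false for $\kappa\ge25$.

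**Key words:** Linear complementarity problem, symmetric cone, full Nesterov-Todd step, proximity measure.

## 1 Introduction

Let $\mathcal J=\mathcal J_1\times\cdots\times\mathcal J_N$ be a product of Euclidean Jordan algebras, with total rank $r$, cone of squares $\mathcal K$ and trace inner product $\langle\cdot,\cdot\rangle$. Given a linear map $\mathcal A:\mathcal J\to\mathcal J$ and $q\in\mathcal J$, the symmetric cone linear complementarity problem (SCLCP) asks for a pair with

$$x\in\mathcal K,\qquad s=\mathcal A(x)+q\in\mathcal K,\qquad \langle x,s\rangle=0.$$

Throughout, $\mathcal A$ has the Cartesian $P_*(\kappa)$-property for some $\kappa\ge0$, that is,

$$\langle y,\mathcal A(y)\rangle\ge-4\kappa\sum_{j=1}^N\max\big\{0,\langle y^{(j)},[\mathcal A(y)]^{(j)}\rangle\big\}\qquad\text{for all }y\in\mathcal J.\tag{1}$$

A pair is *strictly feasible* if $s=\mathcal A(x)+q$ and $x,s\in\operatorname{int}\mathcal K$.

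Kojima *et al.* [6] developed interior-point methods for $P_*(\kappa)$-matrices, and Luo and Xiu [7] carried them over to the present setting. Wang and Lesaja [12] analysed a full Nesterov-Todd (NT) step method based on the logarithmic barrier. Darvay [2] and Zhang and Xu [13] obtained other directions for linear optimization by rewriting the centering equation. Kheirfam [5] extended the direction of Zhang and Xu to the Cartesian $P_*(\kappa)$-SCLCP. For the nonnegative orthant and a different Newton step, Ma *et al.* [8] recently gave a simple proof of the standard bound. They also reduced the dependence on $\kappa$ to $\sqrt{1+\kappa}$, at the price of a higher power of the dimension.

The main result of [5], its Theorem 4, is the iteration bound $\mathcal O((1+2\kappa)\sqrt r\log\frac{r\mu^0}{\epsilon})$ for the barrier update parameter and proximity threshold

$$\theta=\frac1{3\sqrt6\,(1+2\kappa)\sqrt r},\qquad \tau=\frac1{1+\sqrt{3+4\kappa}}.\tag{2}$$

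Its proof estimates the Jordan product of the two search directions. It then reaches the new scaled iterate through similarity relations and spectral inequalities, including those of Schmieta and Alizadeh [10] and Sturm [11]. Feasibility requires a separate argument along the step.

None of these tools is needed here. The squared proximity measure is written as an inner product, and the triangle and Cauchy-Schwarz inequalities show that a full step changes the proximity from $\sigma$ to at most

$$1-\sqrt{1-\sigma-\kappa\sigma^2},$$

provided that the radicand is positive. The same condition gives strict feasibility.

A correction is also required. The proof in [5] rests on the claim that the proximity never exceeds $\tau$. The inequality used to justify this fails for every $\kappa\ge13/4$, and the claim itself is false for $\kappa\ge25$. The threshold used here is therefore

$$\rho=\min\Big\{\tau,\frac3{2+4\kappa}\Big\},\tag{3}$$

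which equals $\tau$ exactly when $\kappa\le13/4$. For $\kappa>13/4$, starting points with proximity in $(\rho,\tau]$ are handled by a few damped steps, within the same order of complexity. For these starting points the result falls short of the printed statement in one respect: without damping, the bound is proved only for runs that remain in $\operatorname{int}\mathcal K$.

The algebraic facts are collected in §2, and the algorithm is recalled in §3. The proof occupies §4.1–§4.4. The error in [5] is documented in §4.5, on which the proof does not depend.

## 2 Euclidean Jordan algebra

Only the following standard facts are used. The first two can be found in Chapters II and III of [3], and the third is Lemma 3.2 in [4].

**Spectral decomposition.** Each $y\in\mathcal J$ can be written as $\sum_{i=1}^r\lambda_ic_i$ for a Jordan frame $\{c_i\}$, and powers of $y$ act on the eigenvalues $\lambda_i$. One has $\operatorname{Tr}(y)=\sum\lambda_i$ and $\|y\|^2:=\langle y,y\rangle=\sum\lambda_i^2$. The element $y$ lies in $\mathcal K$ (in $\operatorname{int}\mathcal K$) if and only if all $\lambda_i$ are nonnegative (positive). Hence the identity $e$ has norm $\sqrt r$, and

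$$\|y\|<1\ \Rightarrow\ e+y\in\operatorname{int}\mathcal K,\qquad\qquad y\in\mathcal K\ \Rightarrow\ \|y\|\le\operatorname{Tr}(y).\tag{4}$$

**Scaling.** For $w\in\operatorname{int}\mathcal K$, let $T_w=P(w^{1/2})$, where $P$ is the quadratic representation. This linear map is self-adjoint and invertible, acts on each $\mathcal J_j$ separately, and maps $\operatorname{int}\mathcal K$ onto itself. Moreover,

$$T_we=w,\qquad T_w^{-1}e=w^{-1},\qquad (T_wu)^{-1}=T_w^{-1}u^{-1}\quad(u\in\operatorname{int}\mathcal K).\tag{5}$$

**The NT-scaling point.** For $x,s\in\operatorname{int}\mathcal K$, there is a unique $w\in\operatorname{int}\mathcal K$ with $x=P(w)s=T_w^2s$.

## 3 The search directions and algorithm

Let $x,s\in\operatorname{int}\mathcal K$ have scaling point $w$, and let $\mu>0$. The scaled iterate and the proximity measure are

$$v=\frac{T_w^{-1}x}{\sqrt\mu}=\frac{T_ws}{\sqrt\mu},\qquad \sigma(x,s;\mu)=\|e-v\|.$$

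In particular, $\langle x,s\rangle=\mu\|v\|^2$. The search directions of [5] are defined by

$$\Delta x=\sqrt\mu\,T_wd_x,\qquad \Delta s=\sqrt\mu\,T_w^{-1}d_s,\qquad \Delta s=\mathcal A(\Delta x),\tag{6}$$

$$d_x+d_s=e-v.\tag{7}$$

**Algorithm 1** (Kheirfam [5])

> **Input:** an accuracy $\epsilon>0$, a strictly feasible pair $(x^0,s^0)$ and $\mu^0>0$.
>
> $(x,s,\mu)\leftarrow(x^0,s^0,\mu^0)$;
>
> **while** $\langle x,s\rangle\ge\epsilon$ **do**
>
> $\qquad$ solve (6)–(7);
>
> $\qquad (x,s,\mu)\leftarrow(x+\Delta x,\ s+\Delta s,\ (1-\theta)\mu)$.

By (6), a step of any length preserves the equation $s=\mathcal A(x)+q$.

## 4 Analysis

### 4.1 Two basic results

The first lemma is the usual $P_*(\kappa)$ estimate (cf. [5, 6]). It is written in terms of the sum and difference of the directions, as in Darvay's analysis [2].

**Lemma 1** *The system (6)–(7) has a unique solution, and $\|d_x-d_s\|^2\le(1+4\kappa)\|d_x+d_s\|^2$.*

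**Proof:** For any solution of (6) and each $j$,

$$\tfrac1\mu\langle\Delta x^{(j)},\Delta s^{(j)}\rangle=\langle d_x^{(j)},d_s^{(j)}\rangle\le\tfrac14\|d_x^{(j)}+d_s^{(j)}\|^2.$$

Thus (1) gives $\langle d_x,d_s\rangle\ge-\kappa\|d_x+d_s\|^2$, which is the stated inequality. In particular, $d_x+d_s=0$ forces $d_x=d_s=0$, so the square linear system (6)–(7) is nonsingular. ∎

The second lemma starts from an identity. Since $T_w$ is self-adjoint, (5) gives

$$\sigma(x,s;\mu)^2=\big\langle T_w(v-e),\,T_w^{-1}(v-e)\big\rangle=\Big\langle\frac x{\sqrt\mu}-w,\ \frac s{\sqrt\mu}-w^{-1}\Big\rangle.\tag{8}$$

For matrices, (8) corresponds to the equality case of the variational formula for the fidelity (Theorem 2 in [1]). The pair $(w,w^{-1})$ and a related inner product also appear in Permenter's geodesic method [9].

**Lemma 2** *Let $T=T_{\bar w}$ for any $\bar w\in\operatorname{int}\mathcal K$. Let $p,h\in\mathcal J$ have norms $a=\|p\|$ and $b=\|h\|$, with $a+b<1$. Then*

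$$x=\sqrt\mu\,T(e+p+h)\qquad\text{and}\qquad s=\sqrt\mu\,T^{-1}(e+p-h)$$

*belong to $\operatorname{int}\mathcal K$, and $\sigma(x,s;\mu)\le1-\beta$, where $\beta=\sqrt{(1-a)^2-b^2}$.*

**Proof:** The first claim follows from (4), because $\|p\pm h\|<1$. Write the scaling point of $x$ and $s$ as $Tu$ with $u\in\operatorname{int}\mathcal K$, and put

$$y=\tfrac12(u+u^{-1})-e,\qquad z=\tfrac12(u-u^{-1}),\qquad \zeta=\|z\|.$$

By (8) and (5),

$$\sigma(x,s;\mu)^2=\langle e+p+h-u,\ e+p-h-u^{-1}\rangle=\|p-y\|^2-\|h-z\|^2.$$

The spectral decomposition of $u$ shows that $y\in\mathcal K$ and $z^2=y^2+2y$. Taking traces and using (4) gives $\zeta^2\ge\|y\|^2+2\|y\|$, that is, $\|y\|\le\sqrt{1+\zeta^2}-1$. By the triangle inequality,

$$\begin{aligned}\sigma(x,s;\mu)^2&\le\big(a+\sqrt{1+\zeta^2}-1\big)^2-(\zeta-b)^2\\&=1+\beta^2-2\big((1-a)\sqrt{1+\zeta^2}-b\zeta\big)\\&\le(1-\beta)^2.\end{aligned}$$

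The last step is the Cauchy-Schwarz inequality $\beta+b\zeta\le\sqrt{\beta^2+b^2}\sqrt{1+\zeta^2}$, in which $\sqrt{\beta^2+b^2}=1-a$. Since $\beta\le1$, the result follows. ∎

### 4.2 Properties of the NT step

**Lemma 3** *Let $(x,s)$ be strictly feasible with $\sigma=\sigma(x,s;\mu)<1$. Let $0<\alpha\le1$, and suppose that*

$$F(\alpha):=(1-\sigma)^2+\alpha\sigma(1-\sigma)-\kappa\alpha^2\sigma^2>0.$$

*Then $(x+\alpha\Delta x,s+\alpha\Delta s)$ is strictly feasible, and its proximity at $\mu$ is at most $1-\sqrt{F(\alpha)}$. For the full step, $F(1)=1-\sigma-\kappa\sigma^2$.*

**Proof:** By (7), $v+\alpha d_x=e+p+h$ and $v+\alpha d_s=e+p-h$, where

$$p=\big(1-\tfrac\alpha2\big)(v-e),\qquad h=\tfrac\alpha2(d_x-d_s).$$

Here $\|p\|=(1-\frac\alpha2)\sigma<1$, and Lemma 1 gives

$$(1-\|p\|)^2-\|h\|^2\ge\Big(1-\sigma+\frac{\alpha\sigma}2\Big)^2-\frac{(1+4\kappa)\alpha^2\sigma^2}4=F(\alpha)>0.$$

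Hence Lemma 2 applies with $T=T_w$. ∎

### 4.3 The choice of the threshold

What remains is a check of the constants in (2) and (3).

**Lemma 4** *If $(x,s)$ is strictly feasible and $\sigma(x,s;\mu)\le\rho$, then both properties hold after an iteration of Algorithm 1.*

**Proof:** Put

$$\eta=\frac1{5(2+4\kappa)},\qquad c=(2+4\kappa)\rho=\min\{\sqrt{3+4\kappa}-1,\,3\}\in[0.7,\,3].$$

Then $\eta<\rho\le\frac1{c+2}\le\frac12-\frac c{10}$, and so

$$(2+4\kappa)\big(\rho-(1+\kappa)\rho^2\big)=c\Big(1-\frac c4-\frac\rho2\Big)\ge c\Big(\frac34-\frac c5\Big)\ge\frac25.$$

By concavity, the last inequality need only be checked at $c=0.7$ and $c=3$. It follows that

$$1-\rho-\kappa\rho^2\ge(1-\rho)^2+2\eta\ge(1-\rho+\eta)^2.$$

By Lemma 3, the full step is strictly feasible, and its scaled iterate $v'$ at $\mu$ satisfies $\|v'-e\|\le\rho-\eta$.

The update of $\mu$ replaces $v'$ by $v'/\gamma$, where $\gamma=\sqrt{1-\theta}>0.9$. Since $\rho<0.37$,

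$$(1-\gamma)(\rho+\sqrt r)\le\frac{1+\rho}{1+\gamma}\,\theta\sqrt r\le\frac{1.37}{1.9}\cdot\frac{0.273}{2+4\kappa}<\eta.$$

Therefore $\|v'-\gamma e\|\le\rho-\eta+(1-\gamma)\sqrt r\le\gamma\rho$, as required. ∎

### 4.4 Complexity bound

**Theorem 1** *Let $\theta,\tau,\rho$ be given by (2) and (3). Let $(x^0,s^0)$ be strictly feasible with $\sigma^0:=\sigma(x^0,s^0;\mu^0)\le\tau$, let $0<\epsilon<2r\mu^0$, and put*

$$M=\Big\lceil3\sqrt6\,(1+2\kappa)\sqrt r\,\log\frac{2r\mu^0}\epsilon\Big\rceil.$$

*(i) Every run of Algorithm 1 whose iterates remain strictly feasible stops within $M$ iterations, with $\langle x,s\rangle<\epsilon$.*

*(ii) If $\sigma^0\le\rho$, then the iterates do remain strictly feasible, with proximity at most $\rho$. This hypothesis is automatic for $\kappa\le13/4$.*

*(iii) If $\sigma^0>\rho$, then fewer than $1+2\sqrt{3+4\kappa}$ damped steps along (6)–(7), with $\mu=\mu^0$ fixed, produce a starting pair to which (ii) applies.*

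**Proof:** (i) Initially $\|v\|\le\sqrt r+\tau<\sqrt{2r}$. Whenever $\|v\|<\sqrt{2r}$, equation (7) gives

$$\langle x+\Delta x,s+\Delta s\rangle=\mu\langle v+d_x,v+d_s\rangle\le\tfrac\mu4\|e+v\|^2<\tfrac32r\mu<2r(1-\theta)\mu,$$

so the next scaled iterate also has norm below $\sqrt{2r}$. After $k$ iterations, therefore, $\langle x,s\rangle<2r\mu^0\exp(-k\theta)$. For $k=M$ the right-hand side is at most $\epsilon$.

(ii) This follows from Lemma 4 by induction.

(iii) Here $\kappa>13/4$ and $\rho=3/(2+4\kappa)$. While the current proximity $\sigma$ exceeds $\rho$, take the step length $\alpha=(1-\sigma)/(2\kappa\sigma)$. It is less than 1 because $(1+2\kappa)\sigma>1$, and

$$F(\alpha)=(1-\sigma)^2\Big(1+\frac1{4\kappa}\Big).$$

By Lemma 3, each such step is strictly feasible and multiplies $1-\sigma$ by at least $\sqrt{1+1/(4\kappa)}$. If $n$ steps are taken, Bernoulli's inequality gives $(1-\tau)^2(1+\frac n{4\kappa})\le1$. With $t=\sqrt{3+4\kappa}$ one has $(1-\tau)^{-1}=1+1/t$, so $n\le4\kappa(2t+1)/t^2<2t+1$. ∎

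For $\epsilon\le r\mu^0/2$, the total number of steps, including any damped ones, is thus

$$\mathcal O\Big((1+2\kappa)\sqrt r\log\frac{r\mu^0}\epsilon\Big).$$

### 4.5 The original threshold

In §4.3 of [5], the invariance of the $\tau$-neighbourhood is deduced from inequality (33) of that paper:

$$\frac{\theta\sqrt r+\tau+\frac{1+2\kappa}2\tau^2}{1-\theta+\sqrt{(1-\theta)\big(1-\tau-\frac{1+2\kappa}2\tau^2\big)}}\le\tau.$$

For the parameters (2), $\frac{1+2\kappa}2\tau^2=\frac14-\frac\tau2$. The inequality would therefore imply

$$\frac12+\frac1{4\tau}+\frac{2\tau}{3\sqrt6\,(1-2\tau)}\le1+\sqrt{\frac34-\frac\tau2}.$$

For $\tau\le0.18$, the left side exceeds $1.88$ and the right side is below $1.87$. For $0.18\le\tau\le0.2$, the left side exceeds $1.82$ and the right side is below $1.82$. Hence (33) fails whenever $\tau\le1/5$, that is, for all $\kappa\ge13/4$.

The following example shows that sharper estimates cannot restore the invariance in general.

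**Example 1** Let $\kappa\ge25$ and $\omega=\sqrt{1+4\kappa}$, so that $9/\omega^2\le\tau$. Fix any $\sigma\in[9/\omega^2,\tau]$. Take $\mathcal K=\mathbb R_+\times\mathbb R_+$ and

$$\mathcal A=\begin{pmatrix}1&0\\2\omega&1\end{pmatrix},\qquad x=s=(1-\sigma,\,1),\qquad q=s-\mathcal Ax,\qquad\mu=1.$$

Property (1) holds because $y_1(\mathcal Ay)_1=y_1^2$ and $y_2(\mathcal Ay)_2\ge-\omega^2y_1^2$. The scaling point is $e$, the proximity is $\sigma$, and

$$d_x=\tfrac\sigma2(1,-\omega),\qquad d_s=\tfrac\sigma2(1,\omega).$$

Since $\theta<1/\omega^2$, one has $\omega^2\sigma^2/4\ge9\sigma/4>2\sigma+\theta$. After one iteration, the second component of the scaled iterate satisfies

$$v_2^2=\frac{1-\omega^2\sigma^2/4}{1-\theta}<\frac{1-2\sigma-\theta}{1-\theta}<(1-\sigma)^2.$$

The new proximity therefore exceeds $\sigma$. ∎

Thus no radius between $9/(1+4\kappa)$ and $\tau$ is invariant for all instances, and the order $1/\kappa$ in (3) cannot be improved. The choice $\sigma=\tau$ refutes the invariance claimed in [5], although it does not show that the algorithm ever leaves the cone.

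## 5 Conclusion

The complexity of Kheirfam's algorithm has been derived from the identity (8) and Lemma 2, which controls feasibility and proximity together. The original theorem is recovered unchanged for $\kappa\le13/4$. For larger $\kappa$, it holds with the threshold $3/(2+4\kappa)$, or with the original threshold after $\mathcal O(\sqrt\kappa)$ damped steps. Whether the undamped iterates always remain in the cone when $\kappa>13/4$ and $\rho<\sigma^0\le\tau$ is settled neither here nor in [5].
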